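# How much can Parzen Windows help? Optimal sample weights for kernel ridge regression

Claude

*Autonomous unpublished manuscript*

*Keywords:* Semi-Supervised Learning; Parzen Windows; Weighted least square regression; Saturation; Reproducing kernel Hilbert spaces

**Abstract.** Lv and Feng proposed to weight the loss of kernel ridge regression by a Parzen Windows estimate of the input density. We ask whether this can improve the learning rate, and whether other weights do better. Although the model is well specified and there is no covariate shift, we show that their algorithm can beat the saturation bound of ridge regression by a power of the sample size. For Matérn kernels and slowly varying densities we determine, up to constants, the smallest risk over all nonnegative weights computed from the inputs. For regularity $r\ge1$ it is attained by the trimmed Parzen estimate raised to the power $r-1$. We also give the exact rate of every nonnegative power under polynomial tails, and a second saturation level that no such weights can pass.

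## 1. Introduction

Semi-Supervised Learning tries to turn knowledge of the input distribution into better predictions. Whether this is possible depends on how that distribution is related to the target [9,17]. Lv and Feng [11] proposed a very direct method: estimate the input density by Parzen Windows, and use the estimate to weight the loss of kernel ridge regression. Their error bound does not show an advantage over equal weights.

Later work gives little reason to expect one. In well-specified parametric models, unweighted maximum likelihood is asymptotically efficient [15]. Weighted kernel ridge regression has been analyzed mainly as a correction for covariate shift [12], and Gogolashvili et al. [5] give upper bounds for general weight functions. Kolossov, Montanari and Tandon [8] show that selecting data can improve the limiting error of some parametric models.

Ridge regression does have a known weakness, called saturation. If the eigenvalues of the kernel decay like $j^{-b}$ and the target has regularity $r\ge1/2$, the minimax squared error from $m$ examples is of order $m^{-2rb/(2rb+1)}$ [1,2]. Li, Zhang and Lin [10] proved, for Hölder kernels on compact sets, that ridge regression cannot improve on $m^{-2b/(2b+1)}$ however large $r$ is; see also [13]. The usual remedy is to change the spectral filter [1]. In inverse problems, fractional Tikhonov regularization [6] changes it by weighting the residual with a power of the operator itself.

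This suggests two questions. Can the scalar weights of Lv and Feng overcome saturation? And which scalar weights are best?

**Definition 1.** A window function is a continuous $\Phi:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ such that $\int\Phi(x,u)\,du=1$ and, for some $c_0,c_q>0$ and $q>d$,
$$c_0\mathbf 1_{\{|x-u|\le c_0\}}\le\Phi(x,u)\le c_q(1+|x-u|)^{-q}.\tag{1.1}$$

Let $X\subseteq\mathbb R^d$, and let $\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$. Its marginal $\rho_X$ has density $p$, and its regression function is $f_\rho$. We take $\operatorname{Var}(y|x)=1$; a variance between two positive constants changes only the constants below. Let $x_{m+1},\dots,x_{m+n}$ be further independent draws from $\rho_X$, where $n\ge0$. For a bounded Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, consider
$$f_{\mathbf z}^{\mathbf w}=\arg\min_{f\in\mathcal H_K}\Big\{\sum_{i=1}^m w_i\big(f(x_i)-y_i\big)^2+\|f\|_K^2\Big\}.\tag{1.2}$$

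A *weighting rule* $\mathbf w$ is any measurable choice of $w_1,\dots,w_m\ge0$ as functions of $x_1,\dots,x_{m+n}$. It may be designed with full knowledge of $p$. The *Parzen weights of order* $\theta\ge1$, with parameter $\lambda>0$, are
$$w_i=\frac{\hat p(x_i)^{\theta-1}}{m\lambda},\qquad \hat p(x)=\frac1{(m+n)\sigma^d}\sum_{j=1}^{m+n}\Phi\Big(\frac x\sigma,\frac{x_j}\sigma\Big).\tag{1.3}$$
Order $1$ is ordinary ridge regression, and order $2$ is the algorithm of [11]. The *trimmed* weights are obtained by setting $w_i=0$ whenever $\hat p(x_i)^\theta<\lambda$.

Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and let $L_Kg=\int K(\cdot,u)g(u)\,d\rho_X(u)$. This is the usual integral operator rather than the weighted one of [11], so all algorithms are compared on the same classes. Put
$$\mathcal F_r=\{L_K^rg:\|g\|_\rho\le1\},\qquad \mathcal R_r(\mathbf w)=\sup_{f_\rho\in\mathcal F_r}\mathbb E\|f^{\mathbf w}_{\mathbf z}-f_\rho\|_\rho^2 .$$
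The Matérn kernel of order $s>d/2$ is the kernel on $\mathbb R^d$ with $\|f\|_K=\|(1-\Delta)^{s/2}f\|_{L^2(\mathbb R^d)}$. We set $\gamma=d/(2s)<1$.

**Assumption 1.** $X=\mathbb R^d$ and $K$ is the Matérn kernel of order $s$. For some $c_p\ge1$ and $0<\ell<q-d$,
$$0<p(x)\le c_p(1+|x-u|)^\ell p(u),\qquad x,u\in\mathbb R^d.\tag{1.4}$$
The bandwidth satisfies $0<\sigma\le1$ and $(m+n)\sigma^d\ge m$.

Condition (1.4) holds for Student densities and their finite products and mixtures, and it does not require continuity. Define
$$\mathcal N_\theta(t)=\int_{\{p\ge t\}}\Big(\frac{p(x)}t\Big)^{\theta\gamma}dx,\qquad \mathcal E_r(m)=\inf_{t>0}\Big\{t^{2r}+\frac{\mathcal N_r(t)}m\Big\}.$$
Throughout, $m$ is sufficiently large. The positive constants $c,C$, and those implied by $\asymp$, do not depend on $m,n,\sigma,\lambda$ or the rule.

**Theorem 1.** *Under Assumption 1, for every $r\ge1$,*
$$\inf_{\mathbf w}\mathcal R_r(\mathbf w)\asymp\mathcal E_r(m),$$
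*where the infimum is over all weighting rules. This order is attained by the trimmed Parzen weights of order $\theta=r$, with a suitable $\lambda\asymp\mathcal E_r(m)^{1/2}$.*

Thus, after trimming, the weights of Lv and Feng are optimal at $r=2$ for every Matérn kernel and every density satisfying (1.4). For polynomial tails no trimming is needed.

**Theorem 2.** *Suppose Assumption 1 holds and $p(x)\asymp(1+|x|)^{-a}$ with $a>d$. Let $r\ge1/2$ and $\theta\ge1$. The weights (1.3) satisfy*
$$\inf_{\lambda>0}\mathcal R_r(\mathbf w)\asymp \tilde m^{-\frac{2\beta}{2\beta+d}},\qquad \beta=\min\{r,\theta\}\cdot\min\{a,2s/\theta\},$$
*where $\tilde m=m/\log m$ if $a\theta=2s$, and $\tilde m=m$ otherwise. If $r\ge\theta$, the lower bound holds for each single nonzero $f_\rho\in\mathcal F_r$, with a constant depending on $f_\rho$. If $r\le\theta<2s/a$, the rate is minimax among all estimators under Gaussian noise.*

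So the algorithm of [11] has a better exponent than ridge regression exactly when $r>1$ and $a<s\min\{r,2\}$. For Cauchy inputs on the line, with $s=3$ and $r=2$, it improves $m^{-4/5}$ to the minimax rate $m^{-8/9}$. The next result limits all such improvements, even for one target.

**Theorem 3.** *Let $K$ be the Matérn kernel of order $s$, restricted to $X\subseteq\mathbb R^d$. Suppose $p$, extended by zero, is bounded and almost everywhere continuous. For each nonzero $f_\rho$ in the range of $L_K$ there is $c>0$ such that every weighting rule, even one designed for this $f_\rho$, satisfies*
$$\mathbb E\|f^{\mathbf w}_{\mathbf z}-f_\rho\|_\rho^2\ge c\,m^{-\frac{4s}{4s+d}}.$$

The lower bounds of [10,13] allow the choice of one parameter $\lambda$. Theorem 3 allows $m$ parameters depending arbitrarily on the inputs.

A gain also occurs in the compact setting of [10,11]. Let $X$ be the closed unit disc of $\mathbb C=\mathbb R^2$, and take
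$$p(x)=\frac2\pi(1-|x|^2),\qquad K(x,u)=\sum_{j\ge1}j^{-2}\operatorname{Re}\big[(x\bar u)^{j-1}\big].\tag{1.5}$$
This density satisfies the assumption of [11] with $\tau=1$. The kernel is Hölder continuous and its eigenvalues are of order $j^{-4}$, so the saturation bound of [10] is $m^{-8/9}$.

**Theorem 4.** *In the setting (1.5), let $\Phi(x,u)$ depend only on $|x-u|$ and vanish for $|x-u|\ge1$. With $\theta=2$, $\sigma=m^{-1/11}$, $\lambda=\sigma^5$ and any $n\ge0$, the weights (1.3) satisfy $\mathcal R_{5/4}(\mathbf w)\le Cm^{-10/11}$. This rate is minimax under Gaussian noise.*

The difficulty in the upper bounds is that (1.2) controls a weighted norm, whereas the error is measured in $L^2_{\rho_X}$. We pass between them by conjugating the empirical problem with a slowly varying multiplier. This device goes back to Combes and Thomas [3], and an exponential version is used for Gaussian kernel ridge regression in [7]. The lower bounds are guided by Silverman's observation [16] that the local mass of the design sets the local bandwidth of a smoothing spline. We prove that, for arbitrary weights, a small bias forces many small cubes to carry a large weight, and that each such cube costs variance of order $1/m$.

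Section 2 decomposes the error. Sections 3 and 4 bound the sample error and the approximation error, and Section 5 gives lower bounds for arbitrary weights. The theorems are proved in Section 6.

## 2. The algorithm with general weights

Put $K_x=K(\cdot,x)$ and
$$\mu=\sum_{i=1}^m w_i\delta_{x_i},\qquad G=\Big(I+\sum_{i=1}^m w_iK_{x_i}\otimes K_{x_i}\Big)^{-1}.$$
Then $G$ is a positive contraction on $\mathcal H_K$, and
$$\int(Gf)v\,d\mu+\langle Gf,v\rangle_K=\langle f,v\rangle_K,\qquad f,v\in\mathcal H_K.\tag{2.1}$$
The solution of (1.2) is $\sum_iw_iy_iGK_{x_i}$. Conditionally on all the inputs $\mathbf x$, we therefore have
$$\mathbb E\big[\|f^{\mathbf w}_{\mathbf z}-f_\rho\|_\rho^2\,\big|\,\mathbf x\big]=\|Gf_\rho\|_\rho^2+V,\qquad V=\sum_{i=1}^m w_i^2\|GK_{x_i}\|_\rho^2.\tag{2.2}$$
We call these terms the approximation error and the sample error.

Let $\bar p(x)=\sigma^{-d}\int\Phi(x/\sigma,u/\sigma)p(u)\,du$. Given $x_i$, the sum $Z=\sum_{j\ne i}\Phi(x_i/\sigma,x_j/\sigma)$ has independent terms in $[0,c_q]$ and mean $\bar Z=(m+n-1)\sigma^d\bar p(x_i)$. Bernstein's inequality gives
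$$\operatorname{Prob}\{|Z-\bar Z|>\varepsilon\bar Z+\tau\mid x_i\}\le2e^{-c\varepsilon\tau},\qquad 0<\varepsilon\le1,\ \tau>0.\tag{2.3}$$

Call an event determined by $\mathbf x$ *overwhelming* if its complement has probability $O(m^{-k})$ for every $k$. In all our upper bounds $p$ is bounded and $(m+n)\sigma^d\ge1$, so (2.3) bounds every moment of $\hat p(x_i)$ by a constant. Also $1/\lambda$ will be at most a power of $m$, and (2.2) is at most $C(\|f_\rho\|_K^2+\sum_iw_i^2)$. By the Cauchy–Schwarz inequality, the complement of an overwhelming event then contributes $O(1/m)$ to $\mathcal R_r(\mathbf w)$ for $r\ge1/2$.

**Lemma 1.** *Under Assumption 1 there are constants $0<c_1\le1\le c_2$ and an overwhelming event $\Omega_1$ on which, with $\eta=(\log m)^2/m$,*
$$c_1p(x_i)-\eta\le\hat p(x_i)\le c_2p(x_i)+\eta,\qquad i=1,\dots,m.$$

**Proof.** Integrating (1.4) over $|u-x|\le1$ shows that $p$ is bounded. By (1.1), (1.4) and $q>d+\ell$, we have $\bar p\asymp p$ uniformly in $\sigma\le1$. Apply (2.3) with $\varepsilon=1/2$ and $\tau=(\log m)^2/2$, and take a union bound. The term $j=i$ adds at most $c_q/m$ to $\hat p(x_i)$. □

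We also need a standard interpolation inequality.

**Lemma 2.** *For the Matérn kernel and fixed $\varrho>0$, every $u\in\mathcal H_K$, $x\in\mathbb R^d$ and $h>0$ satisfy*
$$u(x)^2\le C\Big(h^{-d}\int_{|z-x|\le\varrho}u(z)^2\,dz+h^{2s-d}\|u\|_K^2\Big).$$

**Proof.** Let $v=\chi(\cdot-x)u$, where $\chi$ is smooth, supported in the ball of radius $\varrho$, and $\chi(0)=1$. Then $\|v\|_K\le C\|u\|_K$. Fourier inversion and the Cauchy–Schwarz inequality give
$$v(x)^2\le C\int\frac{d\xi}{1+|h\xi|^{2s}}\int(1+|h\xi|^{2s})|\hat v(\xi)|^2\,d\xi,$$
and the first integral equals $Ch^{-d}$. □

Under Assumption 1, $\mathcal H_K$ embeds injectively and densely in $L^2_{\rho_X}$. Hence $L_K^{1/2}$ is an isometry of $L^2_{\rho_X}$ onto $\mathcal H_K$. In every setting, $\langle L_Kg,v\rangle_K=\langle g,v\rangle_\rho$.

## 3. Sample error estimate

In this section and the next, Assumption 1 holds and the weights are (1.3), trimmed or not. We write $\lambda=t^\theta$ and suppose that
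$$t\le1,\qquad\min\{t,t^{\theta\gamma}\}\ge(\log m)^3/m.\tag{3.1}$$
Put
$$P=1+p/t,\qquad\|u\|_*^2=\int P^\theta u^2\,dx+\|u\|_K^2 .$$
The function $P$ satisfies (1.4) with the same constants as $p$. Lemma 2 with $h=P(x)^{-\theta/(2s)}$ gives
$$u(x)^2\le CP(x)^{\theta\gamma-\theta}\|u\|_*^2.\tag{3.2}$$

We use the following case of the operator Bernstein inequality; see [14] and [18, Chapter 7].

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be i.i.d. vectors in a separable Hilbert space, with $\|\xi_i\|^2\le B$, $B\ge1$ and $\Sigma=\mathbb E\,\xi_i\otimes\xi_i\preceq I$. There are absolute constants $c,C$ such that, for $0<\varepsilon\le1$,*
$$\operatorname{Prob}\Big\{\Big\|\frac1m\sum_i\xi_i\otimes\xi_i-\Sigma\Big\|>\varepsilon\Big\}\le CB\,e^{-cm\varepsilon^2/B}.$$

The next lemma constructs the multiplier.

**Lemma 4.** *There is a smooth $\phi\asymp P^{(1-\theta)/2}$ such that multiplication by $\phi$ is invertible on $\mathcal H_K$ and*
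$$\|\phi u\|_K\le C\|u\|_K,\qquad\langle u/\phi,\phi u\rangle_K\ge\tfrac12\|u\|_K^2,\qquad u\in\mathcal H_K.$$

**Proof.** For $0<\varepsilon\le1/4$, let $\phi$ be the convolution of $P^{(1-\theta)/2}$ with $\exp(-\varepsilon\sqrt{1+|x|^2})$. By (1.4), $\phi\asymp P^{(1-\theta)/2}$, with constants depending on $\varepsilon$ but not on $t$. Differentiating the exponential shows that both $\psi=\phi$ and $\psi=1/\phi$ satisfy
$$|\partial^\alpha\psi|\le C_\alpha\varepsilon\psi\quad(\alpha\ne0),\qquad\psi(x-z)\le e^{|z|/4}\psi(x),$$
with $C_\alpha$ independent of $\varepsilon$.

The operator $D=(1-\Delta)^{s/2}$ is convolution with a tempered distribution $S$. The Fourier transform of $z^\alpha S$ is a constant multiple of $\partial^\alpha(1+\xi\cdot\xi)^{s/2}$. This function is holomorphic and $O((1+|\xi|)^{s-|\alpha|})$ for $|\operatorname{Im}\xi|\le1/2$. Hence
$$\|(z^\alpha S)*u\|_{L^2}\le C_\alpha\|u\|_K.$$
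Fix an integer $N>s+d$. For $|\alpha|=N$, shifting the contour in the inversion formula shows that $z^\alpha S$ is a function bounded by $Ce^{-|z|/2}$.

Taylor's formula reads
$$\psi(x-z)=\sum_{|\alpha|<N}\frac{\partial^\alpha\psi(x)}{\alpha!}(-z)^\alpha+\sum_{|\alpha|=N}z^\alpha R_\alpha(x,z),$$
with smooth remainders satisfying $|R_\alpha(x,z)|\le C\varepsilon\psi(x)e^{|z|/4}$. For $u\in C_c^\infty$, insert this in $D(\psi u)(x)=\langle S,\psi(x-\cdot)u(x-\cdot)\rangle$. The term $\alpha=0$ is $\psi Du$. The preceding bounds, with Young's inequality for the remainders, give
$$\|\psi^{-1}D(\psi u)-Du\|_{L^2}\le C'\varepsilon\|u\|_K,$$
where $C'$ is independent of $\varepsilon$ and $t$.

Since $\psi$ is bounded, multiplication by $\psi$ is bounded on $\mathcal H_K$, and the estimate extends by density. As $\phi\le C$, the first inequality follows. Finally,
$$\langle u/\phi,\phi u\rangle_K=\int\big[\phi D(u/\phi)\big]\big[\phi^{-1}D(\phi u)\big]\,dx\ge(1-2C'\varepsilon-C'^2\varepsilon^2)\|u\|_K^2,$$
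and we fix $\varepsilon$ small. □

Both terms of (2.2) are controlled by the following estimate.

**Proposition 1.** *There is an overwhelming event $\Omega\subseteq\Omega_1$ on which every $f\in\mathcal H_K$ satisfies*
$$\|Gf\|_\rho\le Ct^{1/2}\sup_{\|u\|_*\le1}\langle f,\phi u\rangle_K.\tag{3.3}$$

**Proof.** Let $A=\{p\ge2t/c_1\}$. By (3.1), $\eta\le t/2$. On $\Omega_1$, each $x_i\in A$ therefore has $\hat p(x_i)\ge c_1p(x_i)/2\ge t$. Such a point is not trimmed, and $w_i\ge cP(x_i)^\theta/(mp(x_i))$.

In the Hilbert space $(\mathcal H_K,\|\cdot\|_*)$, let $\xi_i$ represent the functional
$$u\mapsto\mathbf 1_A(x_i)\big(P(x_i)^\theta/p(x_i)\big)^{1/2}u(x_i).$$
The quadratic form of $\Sigma$ is $\int_AP^\theta u^2\,dx\le\|u\|_*^2$. By (3.2) and $1\le P\le C/t$,
$$\|\xi_i\|_*^2\le Ct^{-1}P(x_i)^{\theta\gamma-1}\le C\max\{t^{-1},t^{-\theta\gamma}\}\le Cm/(\log m)^3.$$
Outside $A$ the function $P$ is bounded by a constant, so $\int_AP^\theta u^2\,dx+\|u\|_K^2\ge c\|u\|_*^2$. Lemma 3 with a small fixed $\varepsilon$ now gives an overwhelming $\Omega\subseteq\Omega_1$ on which
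$$\int u^2\,d\mu+\|u\|_K^2\ge c\|u\|_*^2,\qquad u\in\mathcal H_K.\tag{3.4}$$

Take $u=\phi Gf$, and put $v=\phi u$ in (2.1). By Lemma 4 and (3.4),
$$c\|u\|_*^2\le\int u^2\,d\mu+\langle u/\phi,\phi u\rangle_K=\langle f,\phi u\rangle_K .$$
On the other hand $p\le tP\le CtP^\theta\phi^2$, so $\|Gf\|_\rho^2\le Ct\|u\|_*^2$. Together these give (3.3). □

**Proposition 2.** *Let $W=\mathbb R^d$ for the weights (1.3), and $W=\{p\ge t/(2c_2)\}$ for the trimmed weights. Then*
$$\mathbb E[V\mathbf 1_\Omega]\le\frac Cm\int_W\frac ptP^{\theta\gamma-1}\,dx.$$

**Proof.** On $\Omega$, (3.2) and (3.3) give
$$\|GK_x\|_\rho^2\le Ct\,\phi(x)^2P(x)^{\theta\gamma-\theta}\le CtP(x)^{1-2\theta+\theta\gamma}.$$
Lemma 1 gives $w_i\le C\mathbf 1_W(x_i)P(x_i)^{\theta-1}/(mt)$. Hence
$$V\mathbf 1_\Omega\le\frac C{m^2t}\sum_{i=1}^m\mathbf 1_W(x_i)P(x_i)^{\theta\gamma-1},$$
and we take expectations. □

## 4. Approximation error estimate

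The weights help because a regular target must be small where the density is small.

**Lemma 5.** *For each $\alpha\ge0$ and all $g\in L^2_{\rho_X}$,*
$$\|p^{-\alpha}L_K^\alpha g\|_\rho\le C\|g\|_\rho,\qquad\|L_K^\alpha g\|_\rho\le C\|p^\alpha g\|_\rho .$$

**Proof.** The Matérn kernel satisfies $|K(x,u)|\le Ce^{-|x-u|/2}$. For fixed real $\tau$, (1.4) therefore gives
$$p(x)^{\tau-1/2}|L_Kg(x)|\le C\int e^{-|x-u|/4}p(u)^{\tau+1/2}|g(u)|\,du.$$
By Young's inequality, $\|p^{\tau-1}L_Kg\|_\rho\le C\|p^\tau g\|_\rho$. Iteration proves the first claim for every integer $\alpha=N$.

For $0\le\alpha\le N$ we use the Cordes inequality [4], which states that $\|A^\vartheta B^\vartheta\|\le\|AB\|^\vartheta$ for bounded positive operators and $0\le\vartheta\le1$. Take $A=(p+\varepsilon)^{-N}$, $B=L_K^N$ and $\vartheta=\alpha/N$, and let $\varepsilon\downarrow0$. The second claim follows from the first by duality. □

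**Proposition 3.** *For $r\ge1/2$, on $\Omega$,*
$$\sup_{f\in\mathcal F_r}\|Gf\|_\rho\le Ct^{\min\{r,\theta\}}.$$

**Proof.** By (3.3) and Lemma 4,
$$\|GL_K^{1/2}g\|_\rho\le Ct^{1/2}\|g\|_\rho.\tag{4.1}$$
Lemma 5 and the inequality $p^{2\theta-1}\phi^2\le Ct^{2\theta-1}P^\theta$ give
$$\langle L_K^\theta g,\phi u\rangle_K=\langle L_K^{\theta-1}g,\phi u\rangle_\rho\le C\|g\|_\rho\|p^{\theta-1}\phi u\|_\rho\le Ct^{\theta-1/2}\|g\|_\rho\|u\|_* .$$
So (3.3) also yields
$$\|GL_K^\theta g\|_\rho\le Ct^\theta\|g\|_\rho,\tag{4.2}$$
which settles the case $r\ge\theta$.

For $r<\theta$ and $\|g\|_\rho\le1$, split $g=g_1+g_2$ along the spectral subspaces of $L_K$ for $[0,t]$ and $(t,\infty)$. Then $\|L_K^{r-1/2}g_1\|_\rho\le t^{r-1/2}$ and $\|L_K^{r-\theta}g_2\|_\rho\le t^{r-\theta}$. Apply (4.1) to the first of these functions and (4.2) to the second. □

## 5. Lower bound estimate

In this section $K$ is the Matérn kernel and the weighting rule is arbitrary. For $f=L_Kg$ and $v\in\mathcal H_K$, the Cauchy–Schwarz inequality gives $\langle f,v\rangle_K^2\le\langle f,Gf\rangle_K\langle v,G^{-1}v\rangle_K$. Hence
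$$\langle g,v\rangle_\rho^2\le\|g\|_\rho\,\|GL_Kg\|_\rho\Big(\|v\|_K^2+\int v^2\,d\mu\Big).\tag{5.1}$$

For a cube $U$, let $2U$ and $3U$ denote its concentric dilates. Fix $0<\varrho\le1$ and $\kappa\ge1$. Call a cube $U$ of side $\varrho$ *regular* if
$$0<p_U:=\sup_{3U}p\le\kappa\inf_{3U}p.$$
For an integer $k\ge1$, partition $U$ into $k^d$ cubes $Q$ of side $h=\varrho/k$. By translating and dilating one smooth function, choose $0\le\psi_Q\le1$ equal to $1$ on $Q$ and supported in $2Q$. Then $\|\psi_Q\|_K^2\le C_0h^{d-2s}$.

Call $Q$ *heavy* if $\mu(Q)\ge4C_0h^{d-2s}$. Let $H_U$ be the fraction of the $k^d$ cubes that are heavy, and let $V_U$ be the part of the sum $V$ with $x_i\in2U$. Let $\nu(Q)$ denote the number of labeled inputs in $Q$. The constants below may depend on $\varrho$ and $\kappa$, but not on $k$, $p_U$ or the position of $U$.

**Proposition 4.** *For a regular cube $U$,*
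$$\mathbb EV_U\ge\frac{c\,k^d}m(\mathbb EH_U)^2 .$$

**Proof.** Let $Q$ be heavy. By (2.1), $\int(G\psi_Q)^2\,d\mu\le\|\psi_Q\|_K^2\le\mu(Q)/4$. So $|G\psi_Q(x_*)|\le1/2$ at some $x_*\in Q$. The function
$$v=\psi_Q-G\psi_Q=\sum_iw_i\psi_Q(x_i)GK_{x_i}$$
thus satisfies $v(x_*)\ge1/2$ and $\|v\|_K^2\le C_0h^{d-2s}$.

Apply Lemma 2 at $x_*$ with $\varepsilon h$ in place of $h$. Since $2s>d$, a small fixed $\varepsilon$ makes the second term at most $1/8$. The ball of radius $\varrho$ about $x_*$ lies in $3U$, so
$$c\,p_Uh^d\le\|v\|_\rho^2\le\nu(2Q)\sum_{x_i\in2Q}w_i^2\|GK_{x_i}\|_\rho^2 .$$

Let $\pi_Q$ be the probability that $Q$ is heavy. We have $\mathbb E\nu(2Q)\le mp_U(2h)^d$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\mathbf 1_{\{Q\text{ heavy}\}}/\nu(2Q)\big]\ge\pi_Q^2/\mathbb E\nu(2Q).$$
The sum over $x_i\in2Q$ therefore has expectation at least $c\pi_Q^2/m$. The cubes $2Q$ lie in $2U$ and have bounded overlap. Finally, $\sum_Q\pi_Q^2\ge k^d(\mathbb EH_U)^2$. □

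**Proposition 5.** *Let $U$ be regular, and let $\psi$ be smooth and supported in its interior. Suppose that $g\ne0$ and, for some $\kappa'>0$,*
$$\langle g,\psi\rangle_\rho\ge\kappa'p_U^{1/2}\|g\|_\rho.\tag{5.2}$$
*There are $\delta,c>0$, depending also on $\kappa'$ and the $C^{\lceil s\rceil}$ norm of $\psi$, such that*
$$H_U<\delta\quad\Longrightarrow\quad\|GL_Kg\|_\rho\ge c\,p_Uk^{-2s}\|g\|_\rho .$$

**Proof.** Suppose $H_U<\delta$, and put $v=\psi\prod_{Q\text{ heavy}}(1-\psi_Q)$. This differs from $\psi$ on a set of volume at most $2^d\delta$, so $\|v-\psi\|_\rho^2\le Cp_U\delta$. For small $\delta$ it follows that $\langle g,v\rangle_\rho\ge\frac12\kappa'p_U^{1/2}\|g\|_\rho$.

Near each point, a bounded number of the factors $1-\psi_Q$ differ from $1$. Thus $\|v\|_{L^2}\le C$ and $\|v\|_{H^N}\le Ck^N$ for $N=\lceil s\rceil$. Interpolation gives $\|v\|_K^2\le Ck^{2s}$. Since $v$ vanishes on the heavy cubes and outside $U$,
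$$\int v^2\,d\mu\le Ck^dh^{d-2s}\le Ck^{2s}.$$
The claim now follows from (5.1). □

Under Assumption 1, all unit cubes $U$ of the integer lattice are regular with a common $\kappa$. Fix a nonzero smooth function supported in $(0,1)^d$, and let $\chi_U$ be its translate to $U$.

**Lemma 6.** *Under Assumption 1, let $r\ge1/2$. For every lattice cube $U$ there is $g_U$ with $L_Kg_U\in\mathcal F_r$ and $\|g_U\|_\rho\asymp p_U^{r-1}$, such that (5.2) holds with $\psi=\chi_U$. All constants are uniform in $U$.*

**Proof.** Let $e=\chi_U/\|\chi_U\|_\rho$. We have $\|\chi_U\|_\rho^2\asymp p_U$, and so $\|L_K^{-1/2}e\|_\rho^2=\|e\|_K^2\asymp1/p_U$.

For $r\ge1$ take $g_U=L_K^{r-1}e$. Lemma 5 gives $\|g_U\|_\rho\le Cp_U^{r-1}$. Jensen's inequality for the spectral measure of $e$ gives
$$\langle g_U,e\rangle_\rho\ge\|L_K^{-1/2}e\|_\rho^{-2(r-1)}\ge cp_U^{r-1}.$$
These two bounds imply the claims.

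For $r<1$ take $g_U=cp_U^{r-1}e$. By Lemma 5, $\|L_K^{1-r}g_U\|_\rho\le1$ if $c$ is small. The other claims are immediate. □

## 6. Learning rates and conclusion

**Proof of Theorem 1.** For the upper bound, let $t_*=(2\mathcal E_r(m))^{1/(2r)}$. Some $t'\le t_*$ has $\mathcal N_r(t')\le2m\mathcal E_r(m)$. Since $\mathcal N_r$ is nonincreasing, the same bound holds at $t_*$.

Use the trimmed weights with $\theta=r$ and $t=2c_2t_*$. Condition (3.1) holds because $c/m\le\mathcal E_r(m)\to0$. Propositions 2 and 3 give
$$\mathcal R_r(\mathbf w)\le C\big(t_*^{2r}+\mathcal N_r(t_*)/m+1/m\big)\le C\mathcal E_r(m).$$

For the lower bound, take any rule and any finite $R>\mathcal R_r(\mathbf w)$. By Proposition 5 and Lemma 6, there are $\delta,c_3>0$ such that, for every lattice cube $U$ and every $k$,
$$H_U<\delta\quad\Longrightarrow\quad\|GL_Kg_U\|_\rho\ge c_3p_U^rk^{-2s}.$$
Define $t$ by $c_3^22^{-4s}t^{2r}=2R$. For each $U$ with $p_U\ge t$, choose $k=\lceil(p_U/t)^{r/(2s)}\rceil$.

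Then $H_U<\delta$ implies $\|GL_Kg_U\|_\rho^2\ge2R$. By (2.2) and Markov's inequality this has probability at most $1/2$, so $\mathbb EH_U\ge\delta/2$. The quantity $V$ does not depend on the target, and the cubes $2U$ have bounded overlap. Proposition 4 therefore yields
$$R\ge\mathbb EV\ge\frac cm\sum_{p_U\ge t}(p_U/t)^{r\gamma}\ge\frac cm\mathcal N_r(t).$$
Since also $R\asymp t^{2r}$, we get $R\ge c\mathcal E_r(m)$. □

**Proof of Theorem 2.** Put $\bar r=\min\{r,\theta\}$ and $b=\min\{a,2s/\theta\}$. Integration in polar coordinates shows that, as $t\to0$, $\mathcal N_\theta(t)\asymp t^{-d/b}$, with an extra factor $\log(1/t)$ when $a\theta=2s$. It also gives
$$t^{-1}\int_{\{p<t\}}p\,dx\asymp t^{-d/a}\le C\mathcal N_\theta(t).$$
Let $t_m=\tilde m^{-1/(2\bar r+d/b)}$. Then
$$t_m^{2\bar r}=\tilde m^{-\frac{2\beta}{2\beta+d}}\asymp\mathcal N_\theta(t_m)/m.$$
Since $2\bar r+d/b>\max\{1,\theta\gamma\}$, the value $t_m$ satisfies (3.1). Propositions 2 and 3 give the upper bound with $\lambda=t_m^\theta$. For the lower bound we distinguish three cases.

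*Case 1: $\lambda\le t_m^\theta$.* Let $\Lambda\ge1$. For each lattice cube with $p_U\ge\Lambda t_m$, take $k=\lfloor(p_U/(\Lambda t_m))^{\theta/(2s)}\rfloor$. Each subcube $Q$ has
$$\mathbb E\nu(Q)\asymp mp_Uh^d\ge cm\min\{t_m,t_m^{\theta\gamma}\}\to\infty .$$
By Chebyshev's inequality, with probability at least $1/2$ both $\Omega_1$ and $\nu(Q)\ge\frac12\mathbb E\nu(Q)$ hold. In that event
$$\mu(Q)\ge c(p_U/t_m)^\theta h^d\ge c\Lambda^\theta h^{d-2s},$$
so $Q$ is heavy if $\Lambda$ is a large constant. Thus $\mathbb EH_U\ge1/2$. Proposition 4 gives $\mathbb EV\ge c\mathcal N_\theta(\Lambda t_m)/m\ge ct_m^{2\bar r}$, whatever the target.

*Case 2: $\lambda>t_m^\theta$ and $r\ge\theta$.* On $\Omega_1$ we have $\mu(\mathbb R^d)\le Ct_m^{-\theta}$. Any nonzero $f_\rho\in\mathcal F_r$ has the form $L_Kg$. Taking $v=f_\rho$ in (5.1) gives $\|Gf_\rho\|_\rho\ge ct_m^\theta$ on $\Omega_1$.

*Case 3: $\lambda>t_m^\theta$ and $r<\theta$.* Choose a lattice cube with $p_U\asymp t_m$. On $\Omega_1$ its points have weight at most $C/(mt_m)$, and $\mathbb E\nu(U)\le Cmt_m$. By Markov's inequality, $\mu(U)\le C$ with probability at least $1/2$. In that event, (5.1) with $g=g_U$ and $v=\chi_U$ gives $\|GL_Kg_U\|_\rho\ge ct_m^r$.

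It remains to prove the minimax claim. A combination $u=\sum\alpha_U\chi_U$ over the lattice cubes in a ball of large radius $R$ about the origin satisfies
$$\|u\|_K^2\le C\sum\alpha_U^2,\qquad\|u\|_\rho^2\ge cR^{-a}\sum\alpha_U^2.$$
By the min–max principle, the $j$th eigenvalue of $L_K$ is at least $cj^{-a/d}$.

Let $e_j$ be the orthonormal eigenfunctions, and let $J=\lceil m^{d/(2ra+d)}\rceil$. For small $c$, all the functions $cm^{-1/2}\sum_{j\le J}\pm e_j$ lie in $\mathcal F_r$. Under Gaussian noise, two of them that differ in one sign give laws of the data with Kullback–Leibler divergence $2c^2$, for every $n$. Assouad's lemma [19, Theorem 2.12] then bounds the minimax risk below by $c'J/m\asymp m^{-2ra/(2ra+d)}$. When $r\le\theta<2s/a$ we have $\beta=ra$, so the rates agree. □

**Proof of Theorem 3.** The estimator on $X$ is the restriction of the estimator on $\mathbb R^d$, so we may take $X=\mathbb R^d$. Write $f_\rho=L_Kg$ with $g\ne0$.

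At $\rho_X$-almost every point, $p$ is continuous and positive. So the interiors of countably many regular cubes, of various sides, cover a set of full measure. On one of them, $U$, the function $gp$ is not almost everywhere zero. Hence (5.2) holds for some $\psi$ and $\kappa'$.

Take $k=\lceil m^{1/(4s+d)}\rceil$. If $H_U<\delta$ has probability at least $1/2$, Proposition 5 gives $\mathbb E\|Gf_\rho\|_\rho^2\ge ck^{-4s}$. Otherwise $\mathbb EH_U\ge\delta/2$, and Proposition 4 gives $\mathbb EV\ge ck^d/m$. Both bounds are of order $m^{-4s/(4s+d)}$. □

**Proof of Theorem 4.** The function $\bar p$ is radial, and $\bar p(x)\asymp1-|x|+\sigma$ on $X$. Indeed, the upper bound holds because $p$, extended by zero, is Lipschitz. For the lower bound, a fixed fraction of the ball of radius $c_0\sigma$ about $x$ has $1-|u|\ge c(1-|x|+\sigma)$.

Apply (2.3) with $\varepsilon=\sigma$ and $\tau=m\sigma^4$. Since $\bar Z\ge cm\sigma^3$, on an overwhelming event we have
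$$|\hat p(x_i)/\bar p(x_i)-1|\le C\sigma,\qquad i=1,\dots,m.\tag{6.1}$$

The nonzero functions among $j^{-1}\operatorname{Re}(x^{j-1})$ and $j^{-1}\operatorname{Im}(x^{j-1})$ form an orthonormal basis of $\mathcal H_K$. For $k=0,1,2$, the operator $T_k=\int\bar p(x)^kK_x\otimes K_x\,d\rho_X(x)$ is diagonal in this basis. With $\zeta_j=j^{-1}+\sigma$, its entries are of order
$$j^{-2}\int_0^1v^{2j-1}(1-v)(1-v+\sigma)^k\,dv\asymp j^{-4}\zeta_j^k .$$
So $A=T_1+\lambda I$ has entries of order $\zeta_j^5$. Put
$$\hat A=\lambda G^{-1}=\frac1m\sum_i\hat p(x_i)K_{x_i}\otimes K_{x_i}+\lambda I.$$

Apply Lemma 3 to $\xi_i=\bar p(x_i)^{1/2}A^{-1/2}K_{x_i}$, with $B=C\sigma^{-5}$ and $\varepsilon=\sigma$. Here $m\varepsilon^2/B\asymp m^{4/11}$. Together with (6.1), this gives an overwhelming event on which $\|A^{-1/2}\hat AA^{-1/2}-I\|\le C\sigma$. On this event
$$\hat A^{-1}=A^{-1/2}(I+E)A^{-1/2},\qquad\|E\|\le C\sigma.$$
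Since $\|T_0^{1/2}A^{-1/2}\|\le C\sigma^{-1/2}$, every $f\in\mathcal H_K$ then satisfies
$$\|\hat A^{-1}f\|_\rho\le\|T_0^{1/2}A^{-1}f\|_K+C\|A^{-1/2}f\|_K\le C\|A^{-3/5}f\|_K.\tag{6.2}$$

If $f_\rho\in\mathcal F_{5/4}$, then $f_\rho=T_0^{3/4}u$ with $\|u\|_K\le1$. As $j^{-3}\le\zeta_j^3$, (6.2) gives $\|Gf_\rho\|_\rho\le C\lambda$. By (6.1) and (6.2), the expectation of $V$ over the same event is at most
$$\frac Cm\operatorname{tr}(T_2A^{-6/5})\le\frac Cm\sum_{j\ge1}(1+j\sigma)^{-4}\le\frac C{m\sigma}.$$
Hence $\mathcal R_{5/4}(\mathbf w)\le C(\sigma^{10}+1/(m\sigma))\le Cm^{-10/11}$. The eigenvalues of $L_K$ are of order $j^{-4}$, so the Assouad argument above, with $J=\lceil m^{1/11}\rceil$, gives the matching lower bound. □

Parzen weights can therefore improve the learning rate of ridge regression, and a power of them is the best weighting under Assumption 1. The regularity condition makes the target both smooth and small where the density is small. Weights can exploit the second property, while Theorem 3 limits the use they can make of the first.

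The gain does not require unlabeled data. The lower bound of Theorem 1 holds for every $n$, and it is attained with $n=0$ and $\sigma=1$. Our choices of $\theta$ and $\lambda$ use knowledge of $r$ and $p$, and our lower bounds do not cover weights that are signed or depend on the labels.

## References

[1] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971–1013.

[2] A. Caponnetto, E. De Vito, Optimal rates for the regularized least-squares algorithm, Found. Comput. Math. 7 (2007) 331–368.

[3] J.M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

[4] T. Furuta, Norm inequalities equivalent to Löwner–Heinz theorem, Rev. Math. Phys. 1 (1989) 135–137.

[5] D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, M. Filippone, When is importance weighting correction needed for covariate shift adaptation?, arXiv:2303.04020, 2023.

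[6] M.E. Hochstenbach, L. Reichel, Fractional Tikhonov regularization for linear discrete ill-posed problems, BIT 51 (2011) 197–215.

[7] Y. Hou, Y. Li, Kernel ridge regression over Hölder classes: Function and derivative losses, arXiv:2607.26065, 2026.

[8] G. Kolossov, A. Montanari, P. Tandon, Towards a statistical theory of data selection under weak supervision, arXiv:2309.14563, 2023.

[9] J. Lafferty, L. Wasserman, Statistical analysis of semi-supervised regression, in: NIPS, 2007, pp. 801–808.

[10] Y. Li, H. Zhang, Q. Lin, On the saturation effect of kernel ridge regression, in: ICLR, 2023; arXiv:2405.09362.

[11] S.G. Lv, Y.L. Feng, Semi-Supervised Learning with the help of Parzen Windows, J. Math. Anal. Appl. 386 (2012) 205–212.

[12] C. Ma, R. Pathak, M.J. Wainwright, Optimally tackling covariate shift in RKHS-based nonparametric regression, Ann. Statist. 51 (2023) 738–761.

[13] D. Meunier, Z. Shen, M. Mollenhauer, A. Gretton, Z. Li, Optimal rates for vector-valued spectral regularization learning algorithms, arXiv:2405.14778, 2024.

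[14] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Statist. Probab. Lett. 127 (2017) 111–119.

[15] H. Shimodaira, Improving predictive inference under covariate shift by weighting the log-likelihood function, J. Statist. Plann. Inference 90 (2000) 227–244.

[16] B.W. Silverman, Spline smoothing: The equivalent variable kernel method, Ann. Statist. 12 (1984) 898–916.

[17] A. Singh, R. Nowak, X. Zhu, Unlabeled data: Now it helps, now it doesn't, in: NIPS, 2008, pp. 1513–1520.

[18] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
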